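\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cn}[1]{|\!|\!|#1|\!|\!|}
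\newcommand{\kn}[1]{\|#1\|_{\mathrm K}}

\title{Agnostic Tomography of High-Temperature Gibbs States\\ with All-to-All Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given copies of an $n$-qubit state that lies within trace distance $\eps$ of the Gibbs state of an unknown $k$-local Hamiltonian. The Hamiltonian may contain all $\Theta(n^k)$ Pauli terms, provided that the on-site fields are bounded and the total interaction strength at each qubit is below a constant. We give a polynomial-time algorithm that finds a Gibbs state within trace distance $O(\eps\log^{k/2}(1/\eps))$, independently of $n$. It uses $O(n^k\log n/\eps^2)$ copies and non-adaptive single-qubit measurements. For every $k$, no efficient quantum statistical query algorithm has error of smaller order. The analysis rests on a dimension-free anti-concentration inequality for $k$-local observables, which determines the Hessian of the quantum log-partition function up to constant factors.
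\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Gibbs states of local Hamiltonians are the quantum counterpart of Markov random fields. They describe matter in thermal equilibrium and serve as generative models under the name of quantum Boltzmann machines. A physical state is never exactly of this form, so a method for fitting them should tolerate some misspecification.

\begin{definition}[Gibbs State]
Let $\cP_k$ be the set of $n$-qubit Pauli strings that act nontrivially on at least one and at most $k$ qubits. For $\theta\in\R^{\cP_k}$, let
\[
H_\theta=\sum_{P\in\cP_k}\theta_PP,\qquad A(\theta)=\log\tr e^{H_\theta},\qquad \rho_\theta=e^{H_\theta-A(\theta)}.
\]
The inverse temperature and the customary minus sign are absorbed into $\theta$. We write $\av{X}_\theta=\tr(X\rho_\theta)$.
\end{definition}

Learning $\theta$ from copies of $\rho_\theta$ has been studied in depth. Anshu, Arunachalam, Kuwahara and Soleimanifar~\cite{AAKS21} obtained polynomial copy complexity on lattices. Efficient algorithms for known bounded-degree interaction graphs followed, first at high temperature~\cite{HKT22} and then at any constant temperature~\cite{BLMT24a,CAN25}. Recent papers recover an unknown bounded-degree or lattice structure~\cite{LTW26,Ber26} and allow metastable inputs~\cite{WYC26,Yan26}. For general $k$-local Hamiltonians, \cite{BCE26} learn $\rho_\theta$ in trace distance from polynomially many copies, with an algorithm that is not time-efficient.

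We consider the following model, in which $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

\begin{definition}[Semi-Agnostic Tomography~\cite{ADKL25}]
Let $\mathcal C$ be a class of $n$-qubit states. The learner receives $\eta>0$ and copies of an arbitrary state $\rho$. It must describe a state $\wh\rho\in\mathcal C$ with $\dtr(\wh\rho,\rho)\le F(\opt)+\eta$, where $\opt=\inf_{\sigma\in\mathcal C}\dtr(\rho,\sigma)$. The function $F$ must tend to zero at zero and may not depend on $n$.
\end{definition}

The difficulty is to achieve independence of $n$ in polynomial time. Hypothesis selection over a net~\cite{BO21} gives $F(\opt)=O(\opt)$, but takes exponential time. Estimating each coefficient to accuracy $O(\opt)$ is not enough, since such errors in the one-qubit terms alone can add up to trace distance of order $\min(1,\opt\sqrt n)$.

Efficient agnostic tomography was first developed for classes of pure states~\cite{GIKL24,CGYZ25,BBK25}. The closest quantum result to ours is due to Arulandu, Diakonikolas, Kane and Li~\cite{ADKL25}. They connected the problem to high-dimensional robust statistics~\cite{DKK16,LRV16} and obtained error $O(\opt\log(1/\opt))$ for \emph{product} mixed states. They describe agnostic tomography of mixed-state classes as a central open problem, and name Gibbs states as a basic case that existing methods do not reach. The closest classical result is due to Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21}, who learn high-temperature Ising models under $\eps$-contamination to total variation error $O(\eps\log(1/\eps))$. In our notation, that is the case where $k=2$ and $H_\theta$ is diagonal.

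\subsection{Our Contributions}

We solve semi-agnostic tomography for high-temperature Gibbs states of any constant locality. The terms need not commute, and there is no geometry, degree bound or known interaction graph.

\begin{definition}[High Temperature]
For $\alpha\ge0$ and $\beta>0$, let $\Omega=\Omega(\alpha,\beta)$ be the set of $\theta\in\R^{\cP_k}$ such that, for every qubit $i$,
\[
\sum_{P:\ \supp P=\{i\}}|\theta_P|\le\alpha
\qquad\text{and}\qquad
\sum_{P:\ \supp P\supsetneq\{i\}}|\theta_P|\le\beta .
\]
\end{definition}

Above a constant temperature, this condition holds for mean-field models, for summable power-law interactions, and for every bounded-degree hypergraph with bounded coefficients.

\begin{theorem}[Agnostic Tomography of Gibbs States]\label{thm:main}
For every $k\ge2$ and $\alpha\ge0$ there are $\beta_0=e^{-O(k(1+\alpha))}$ and $\eps_0>0$ with the following property. Let $\beta\le\beta_0$, $0<\eps\le\eps_0$ and $0<\zeta<1/2$. Let $\rho$ be any state with $\dtr(\rho,\rho_{\theta^*})\le\eps$ for some $\theta^*\in\Omega$. Given $\eps$ and $\zeta$, Algorithm~\ref{alg} measures every qubit of $N=O_{k,\alpha}(n^k\log(n/\zeta)/\eps^2)$ copies of $\rho$ in a random Pauli basis, runs in classical time $\poly(N)$, and outputs $\wh\theta\in\Omega$. With probability at least $1-\zeta$,
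\[
D(\rho_{\theta^*}\|\rho_{\wh\theta})=O_{k,\alpha}\big(\eps^2\log^k(1/\eps)\big)
\qquad\text{and}\qquad
\dtr(\rho_{\wh\theta},\rho)=O_{k,\alpha}\big(\eps\log^{k/2}(1/\eps)\big),
\]
where $D$ is the quantum relative entropy.
\end{theorem}

The algorithm can be run without a bound on the misspecification.

\begin{corollary}\label{cor:agnostic}
Let $\beta\le\beta_0$ and $\mathcal C=\{\rho_\theta:\theta\in\Omega\}$. From $\wt O_{k,\alpha}(n^k/\eta^2)$ copies of an arbitrary state $\rho$, one can find in polynomial time a $\wh\theta\in\Omega$ that satisfies $\dtr(\rho_{\wh\theta},\rho)\le O_{k,\alpha}(\opt\log^{k/2}(e/\opt))+\eta$ with probability at least $0.99$.
\end{corollary}

These results have two limitations. The fields must be bounded, so nearly pure product states, which~\cite{ADKL25} can handle, are not covered. Also, $\beta_0$ is far from sharp: for classical Ising models without field, \cite{DKSS21} cover every constant $\beta<1$.

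The exponent $k/2$ cannot be improved in the quantum statistical query (QSQ) model~\cite{AGY20}. A query in this model is an observable $O$ with $\|O\|\le1$, and the answer is any number within a tolerance $\tau$ of $\tr(O\rho)$.

\begin{theorem}[Lower Bound]\label{thm:lb}
Fix integers $t\ge k\ge2$, and $\alpha\ge0$, $\beta>0$. There are $c,\eps_1>0$ such that the following holds for $\eps\le\eps_1$ and $n\ge\log_2(1/\eps)$. Suppose that an algorithm makes at most $q$ queries of tolerance $\tau$ and, whenever $\opt\le\eps$, outputs with probability at least $2/3$ a state within trace distance $c\,\eps\log^{k/2}(1/\eps)$ of $\rho$. Then $q/\tau^2\ge\frac13\big(n/\log_2(1/\eps)\big)^{t+1}$.
\end{theorem}

Since $t$ is arbitrary, error $o(\eps\log^{k/2}(1/\eps))$ is impossible when $q$ and $1/\tau$ are $\poly(n,1/\eps)$.

Our main tool is a lower bound on the curvature of $A$. In the lattice setting of~\cite{AAKS21}, $A$ is now known to be strongly convex with a constant independent of the volume~\cite{Vol26}. In the space of all $k$-local directions this is false, even at a classical product state with nonzero magnetization~\cite[Section 5]{DKSS21}. The Euclidean norm must be replaced by one that depends on the state. Identify a Pauli string with the set of its non-identity factors. Let $\partial_Q$ be the linear map with $\partial_QP=P\setminus Q$ if $Q\subseteq P$, and $\partial_QP=0$ otherwise. The \emph{centered norm} of $v\in\R^{\cP_k}$ is given by
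\begin{equation}\label{eq:cn}
\cn{v}_\theta^2=\sum_{Q\in\cP_k}\av{\partial_QH_v}_\theta^2
=\sum_{Q\in\cP_k}\Big(\sum_{P\supseteq Q}v_P\av{P\setminus Q}_\theta\Big)^2 .
\end{equation}

\begin{theorem}[Anti-concentration of Local Observables]\label{thm:ac}
There is $c=c(k,\alpha)>0$ such that, for $\beta\le\beta_0$, every $\theta\in\Omega$ and $v\in\R^{\cP_k}$ satisfy $v^T\nabla^2A(\theta)v\ge c\,\cn{v}_\theta^2$.
\end{theorem}

We also prove a matching upper bound; see~\eqref{eq:equiv}.

\subsection{Overview of Techniques}

Random Pauli measurements turn each copy into a classical vector whose mean lists all $k$-local Pauli expectations~\cite{HKP20}. They also turn trace distance $\eps$ into total variation distance at most $\eps$. We estimate this mean robustly and fit a Gibbs state to it. The fitted state predicts the covariance of the vector, which permits a more accurate robust estimate, and we repeat. This refinement loop is the one used in~\cite{DKSS21} for classical exponential families with well-conditioned covariance.

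In a classical exponential family, the covariance of the statistics equals the Hessian of the log-partition function. Here they are different matrices. The covariance of the measurement outcomes determines the error of robust estimation, while the smaller matrix $\nabla^2A$ determines how much error we can afford. We show that they agree up to constants by comparing both with the centered norm.

For the lower bound on $\nabla^2A$, we treat the single-qubit maps $\partial_u$ as annihilation operators. They commute with each other, and in an inner product defined by $\rho_\theta$ the commutators $[\partial_w,\partial_u^*]$ have summable norms. An integration by parts, in the style of Bochner's identity~\cite{BE85}, then gives a reverse Poincar\'e inequality for $k$-local operators. For the upper bound on the covariance, we show that the distribution of the outcomes satisfies Dobrushin's condition, although its logarithm need not have bounded degree.

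The covariance is ill-conditioned and depends on the unknown state, so the loop needs a starting point. By~\eqref{eq:cn}, the centered norm on strings of weight at most $\ell$ involves only expectations of weight at most $\ell-1$. We can therefore learn the norm and the expectations together, one weight at a time. For $k=2$ this amounts to centering at an estimated mean, as in~\cite{DKSS21}.

\subsection{Organization}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:alg} derives Theorem~\ref{thm:main} from three properties of Gibbs states, which are proved in Section~\ref{sec:ac}, Section~\ref{sec:conc} and Appendix~\ref{app:compute}. Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}. Appendix~\ref{app:omitted} contains a sampling lemma and the proof of Corollary~\ref{cor:agnostic}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $k$ and $\alpha$, except in Section~\ref{sec:lb}. Let $d=|\cP_k|=O(n^k)$. A \emph{letter} is a pair $u=(i,a)\in[n]\times[3]$, and $\sigma_u$ is the $a$-th Pauli matrix on qubit $i$. A Pauli string is thus a set of letters on distinct qubits, its weight is $|P|$, and the identity $I$ is the empty set. We write $\partial_u$ for $\partial_{\{u\}}$. For $\ell\le k$, we regard $\R^{\cP_\ell}$ as a subspace of $\R^{\cP_k}$. The operator norm is $\|\cdot\|$. Running times count arithmetic operations.

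Put $\Lambda=e^{2\alpha+1}$ and $\kappa=(1+\tanh\alpha)/2<1$. We let $\beta_0$ be the largest $\beta$ such that
\begin{equation}\label{eq:beta}
2\beta(2\Lambda^2)^k\le1,\qquad \tanh\alpha+2e\beta\Lambda^k\le\kappa,\qquad 16ek(4e^{2\alpha})^k\beta\le1 .
\end{equation}

\paragraph{Quantum Exponential Families}
Let $\mu(\theta)=(\av{P}_\theta)_{P\in\cP_k}$. We use Pinsker's inequality $2\dtr^2\le D$ and the following standard identities.

\begin{fact}\label{fact:exp}
We have $\nabla A(\theta)=\mu(\theta)$ and $D(\rho_\theta\|\rho_{\theta'})=A(\theta')-A(\theta)-(\theta'-\theta)^T\mu(\theta)$. If $V=H_v-\av{H_v}_\theta I$, then $v^T\nabla^2A(\theta)v=\int_0^1\tr(\rho_\theta^sV\rho_\theta^{1-s}V)\,ds$, and hence
\[
\tr\big(\rho_\theta^{1/2}V\rho_\theta^{1/2}V\big)\le v^T\nabla^2A(\theta)v\le\av{V^2}_\theta .
\]
\end{fact}

In an eigenbasis of $\rho_\theta$, the last display says that the logarithmic mean of two eigenvalues lies between their geometric and arithmetic means.

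\paragraph{Random Pauli Measurements}
For each qubit $i$, choose $a\in[3]$ uniformly, measure $\sigma_{(i,a)}$, and record the outcome $\pm1$ as $x_i=\pm3e_a\in\R^3$. The outcome $x=(x_1,\dots,x_n)$ has measurement operator $M_x=3^{-n}|x\rangle\langle x|$, where $|x\rangle$ is the corresponding product of Pauli eigenstates. Define
\[
T_P(x)=\prod_{u\in P}x_u,\qquad T(x)=(T_P(x))_{P\in\cP_k},\qquad f_v(x)=v^TT(x).
\]
Let $p_\theta$ be the law of $x$ when $\rho_\theta$ is measured, and let $\E_\theta$ denote its expectation. Let $\Sigma_\theta$ be the covariance of $T$ under $p_\theta$, and put $\|v\|_\theta^2=v^T\Sigma_\theta v$.

\begin{fact}[see~\cite{HKP20}]\label{fact:shadow}
We have $\sum_xT_P(x)M_x=P$, so $\E_\theta T=\mu(\theta)$. The moment $\E_\theta[T_PT_Q]$ is zero if $P$ and $Q$ have different letters on a common qubit, and is $3^{|P\cap Q|}\av{PQ}_\theta$ otherwise.
\end{fact}

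Expanding $\sum_x(f_v(x)-H_v)M_x(f_v(x)-H_v)\succeq0$ gives $\sum_xf_v(x)^2M_x\succeq H_v^2$. With Fact~\ref{fact:exp}, this yields
\begin{equation}\label{eq:hess-cov}
\nabla^2A(\theta)\preceq\Sigma_\theta .
\end{equation}
The map $\partial_u$ acts on $H_v$ as the formal derivative in $x_u$ acts on the polynomial $f_v$. We use the same symbol for both, so that $\E_\theta[\partial_Qf_v]=\av{\partial_QH_v}_\theta$.

\begin{lemma}\label{lem:appell}
For all $\theta,v,x$, both $|f_v(x)-\E_\theta f_v|$ and $\|v\|_2$ are at most $O(\sqrt d)\,\cn{v}_\theta$.
\end{lemma}

\begin{proof}
Define the Appell polynomials $\Psi_P$ recursively by $T_P=\sum_{Q\subseteq P}\av{P\setminus Q}_\theta\Psi_Q$, with $\Psi_I=1$. Each $\Psi_P$ is a combination of at most $2^k$ monomials with coefficients $O(1)$. Substituting into $f_v$ gives
\[
f_v-\E_\theta f_v=\sum_{Q\in\cP_k}\av{\partial_QH_v}_\theta\,\Psi_Q .
\]
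Apply Cauchy--Schwarz to the values at $x$, and to the coefficient vectors.
\end{proof}

\paragraph{Weakly Dependent Distributions}
Let $p$ be a positive distribution on $\Xi^n$, with $\Xi$ finite. Its \emph{influence matrix} has as $(i,j)$ entry the largest total variation distance between $p(\cdot\mid x_{-i})$ and $p(\cdot\mid x'_{-i})$, over $x,x'$ that differ only at $j$. For a function $g$, let $\osc_ig(x)$ be the largest difference between two values of $g$ obtained by varying $x_i$. The next fact follows from the logarithmic Sobolev inequality under Dobrushin's condition.

\begin{fact}[\cite{Mar19,GSS19,SS20}]\label{fact:moment}
Suppose that all single-site conditional probabilities of $p$ are at least $b>0$, and that its influence matrix has operator norm at most $1/2$. There is a constant $C(b)$ such that, for all $g$ and all $q\ge2$,
\[
\|g-\E g\|_{L^q(p)}\le C(b)\sqrt q\,\Big\|\Big(\sum_i(\osc_ig)^2\Big)^{1/2}\Big\|_{L^q(p)} .
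\]
\end{fact}

\paragraph{Robust Mean Estimation}
Let $\delta\ge\gamma>0$. A finite multiset $S$ of vectors is \emph{$(\gamma,\delta)$-stable} with respect to $m$ if, for all unit $w$ and all $S'\subseteq S$ with $|S'|\ge(1-\gamma)|S|$,
\[
\Big|\frac1{|S'|}\sum_{y\in S'}w^T(y-m)\Big|\le\delta
\qquad\text{and}\qquad
\Big|\frac1{|S'|}\sum_{y\in S'}\big(w^T(y-m)\big)^2-1\Big|\le\frac{\delta^2}{\gamma}.
\]

\begin{fact}[\cite{DK19,DKP20}]\label{fact:filter}
There is a universal constant $C_0$ such that the following holds for small enough $\eps$. Let $S$ be $(C_0\eps,\delta)$-stable with respect to $m$. Given $\eps$, $\delta$ and a multiset obtained by replacing at most $2\eps|S|$ points of $S$, a polynomial-time algorithm finds $\wh m$ with $\|\wh m-m\|_2=O(\delta)$.
\end{fact}

\section{Agnostic Tomography of Gibbs States}\label{sec:alg}

Besides Theorem~\ref{thm:ac}, the algorithm relies on two properties of the states $\rho_\theta$.

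\begin{theorem}[Concentration]\label{thm:conc}
For $\theta\in\Omega$, $v\in\R^{\cP_k}$ and $q\ge2$, we have $\|f_v-\E_\theta f_v\|_{L^q(p_\theta)}\le O(q^{k/2})\,\cn{v}_\theta$.
\end{theorem}

\begin{proposition}[Computing Expectations]\label{prop:compute}
Given $\theta\in\Omega$ and a Pauli string $P$, a randomized classical algorithm estimates $\av{P}_\theta$ within $\xi$, with probability $1-\zeta$, in time $\poly(d,1/\xi,\log(1/\zeta))$.
\end{proposition}

Theorem~\ref{thm:ac}, inequality~\eqref{eq:hess-cov} and the case $q=2$ of Theorem~\ref{thm:conc} together give
\begin{equation}\label{eq:equiv}
\cn{v}_\theta^2\asymp v^T\nabla^2A(\theta)v\asymp\|v\|_\theta^2\qquad\text{for all }\theta\in\Omega .
\end{equation}
We make polynomially many calls to Proposition~\ref{prop:compute}. We set their total failure probability to $\zeta/2$ and assume that all succeed.

Write $\mu^*$, $\Sigma_*$, $\|\cdot\|_*$ and $\cn{\cdot}_*$ for the objects attached to $\theta^*$, and let $\delta_*=\eps\log^{k/2}(1/\eps)$. We call $\wh\mu\in\R^{\cP_\ell}$ \emph{$\delta$-accurate} if $|v^T(\wh\mu-\mu^*)|\le\delta\|v\|_*$ for all $v\in\R^{\cP_\ell}$.

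\subsection{Learning via Pauli Expectations}

We first show that a state close in relative entropy has nearly the right covariance.

\begin{lemma}\label{lem:cont}
There is a constant $h_0>0$ such that, if $\theta\in\Omega$ and $D(\rho_{\theta^*}\|\rho_\theta)\le h^2\le h_0^2$, then $\mu(\theta)$ is $O(h)$-accurate and $(1-O(h))\Sigma_*\preceq\Sigma_\theta\preceq(1+O(h))\Sigma_*$.
\end{lemma}

\begin{proof}
Measurement does not increase relative entropy, so $\sum_x(\sqrt{p_{\theta^*}(x)}-\sqrt{p_\theta(x)})^2\le h^2$. By Cauchy--Schwarz, every function $g$ satisfies
\[
|\E_\theta g-\E_{\theta^*}g|\le h\big(\|g\|_{L^2(p_\theta)}+\|g\|_{L^2(p_{\theta^*})}\big).
\]
Fix $v$ and put $g=f_v-\E_{\theta^*}f_v$, $s=\|v\|_*$, $s'=\|v\|_\theta$ and $\Delta=\E_\theta g$. Apply the display to $g^2$, bounding fourth moments by Theorem~\ref{thm:conc} and~\eqref{eq:equiv}. This gives
\[
|s'^2+\Delta^2-s^2|\le O(h)(s^2+s'^2+\Delta^2).
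\]
For small $h$ it follows that $s'^2+\Delta^2=(1\pm O(h))s^2$. Applying the first display to $g$ now gives $|\Delta|=O(hs)$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $\delta$ be at most a small constant. Given $\delta$ and a $\delta$-accurate $\wh\mu\in\R^{\cP_k}$, one can compute in time $\poly(d,1/\delta,\log(1/\zeta))$ a point $\wh\theta\in\Omega$ with $\|\wh\theta-\theta^*\|_*=O(\delta)$ and $D(\rho_{\theta^*}\|\rho_{\wh\theta})=O(\delta^2)$.
\end{lemma}

\begin{proof}
The function $A(\theta)-\theta^T\wh\mu$ is convex. Its gradient $\mu(\theta)-\wh\mu$ has norm $O(\sqrt d)$ and can be approximated on $\Omega$ by Proposition~\ref{prop:compute}. The set $\Omega$ has diameter $O(n)$, and projecting onto it is a convex quadratic program of polynomial size. Hence averaged projected gradient descent, with gradient errors a small multiple of $\delta^2/n$, finds in polynomial time a $\wh\theta\in\Omega$ whose value is within $\delta^2$ of the minimum over $\Omega$.

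Put $v=\wh\theta-\theta^*$, $r=\|v\|_*$ and $\phi(s)=D(\rho_{\theta^*}\|\rho_{\theta^*+sv})$. By Fact~\ref{fact:exp}, $\phi$ is convex and $\phi(0)=\phi'(0)=0$. Comparing the objective at $\wh\theta$ and $\theta^*$ gives
\[
\phi(1)\le\delta^2+v^T(\wh\mu-\mu^*)\le\delta^2+\delta r .
\]
It therefore suffices to prove $r=O(\delta)$, and we may assume $r\ge\delta$.

Let $s_0=\min(1,1/r)$. For $0\le s\le s_0$, convexity gives $\phi(s)\le2\delta rs\le2\delta$. By Lemma~\ref{lem:cont}, $\Sigma_{\theta^*+sv}\succeq\Sigma_*/2$ for these $s$. So~\eqref{eq:equiv} gives $\phi''(s)\ge cr^2$ on $[0,s_0]$, for a constant $c>0$. Consequently
\[
c(rs_0)^2/2\le\phi(s_0)\le2\delta rs_0,
\]
that is, $\min(r,1)\le4\delta/c$. For $\delta<c/4$ this means $r\le4\delta/c$.
\end{proof}

\subsection{The Tomography Algorithm}

A positive definite matrix $\wt\Sigma$ indexed by $\cP_\ell$ is an \emph{$(L,\tau)$-approximation} if, for all $v\in\R^{\cP_\ell}$,
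\[
L^{-1}v^T\wt\Sigma v\le\|v\|_*^2\le L\,v^T\wt\Sigma v
\qquad\text{and}\qquad
\big|\|v\|_*^2-v^T\wt\Sigma v\big|\le\tau\,v^T\wt\Sigma v .
\]
The first condition implies the second with $\tau=L$. The algorithm alternates between finding such a matrix and using it to estimate $\mu^*$. The next two lemmas are proved in Section~\ref{ssec:steps}.

\begin{lemma}[Raising the Weight]\label{lem:raise}
There are constants $\delta_1>0$ and $L\ge2$ with the following property. Let $1\le\ell\le k$, let $\wh\mu\in\R^{\cP_{\ell-1}}$ be $\delta_1$-accurate, and put $\wh\mu_I=1$. Then the matrix defined by
\begin{equation}\label{eq:raise}
v^T\wt\Sigma v=\sum_{Q\in\cP_\ell}\Big(\sum_{P\in\cP_\ell:\,P\supseteq Q}v_P\,\wh\mu_{P\setminus Q}\Big)^2
\end{equation}
is an $(L,L)$-approximation. For $\ell=1$ the hypothesis is vacuous.
\end{lemma}

\begin{lemma}[Robust Estimation Step]\label{lem:round}
With probability at least $1-\zeta/2$, the $N$ outcomes have the following property. For every $\ell\le k$ and every $(L,\tau)$-approximation $\wt\Sigma$ indexed by $\cP_\ell$, a polynomial-time algorithm that is given the outcomes, $\wt\Sigma$ and $\tau$ returns an $O(\sqrt{\eps\tau}+\delta_*)$-accurate vector in $\R^{\cP_\ell}$.
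\end{lemma}

The property holds for all $\wt\Sigma$ at once, so one set of outcomes serves every round.

\begin{algorithm}[ht]
\KwIn{$\eps$, $\zeta$, and $N$ copies of $\rho$.}
\KwOut{$\wh\theta\in\Omega$.}
Measure every qubit of every copy in a random Pauli basis\;
\For{$\ell=1$ \KwTo $k$}{
Form $\wt\Sigma$ from the current $\wh\mu\in\R^{\cP_{\ell-1}}$ by~\eqref{eq:raise}\;
Compute a new $\wh\mu\in\R^{\cP_\ell}$ by Lemma~\ref{lem:round}, with $\tau=L$\;
}
Set $\delta\leftarrow C\sqrt\eps$, for a large constant $C$, and fit $\wh\theta$ to $\wh\mu$ by Lemma~\ref{lem:fit}\;
\For{$\lceil\log_2(1/\eps)\rceil$ rounds}{
Compute $\wt\Sigma\approx\Sigma_{\wh\theta}$ by Fact~\ref{fact:shadow} and Proposition~\ref{prop:compute}\;
Compute a new $\wh\mu\in\R^{\cP_k}$ by Lemma~\ref{lem:round}, with $\tau=O(\delta)$\;
Set $\delta\leftarrow\delta/2+C\delta_*$, and fit $\wh\theta$ to $\wh\mu$ by Lemma~\ref{lem:fit}\;
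}
\Return{$\wh\theta$}
\caption{Agnostic tomography of high-temperature Gibbs states}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the event of Lemma~\ref{lem:round}. By induction on $\ell$, each pass through the first loop builds an $(L,L)$-approximation and returns an $O(\sqrt\eps)$-accurate vector. This accuracy is below $\delta_1$ when $\eps_0$ is small, so the induction continues.

In the second loop we maintain that $\wh\mu$ is $\delta$-accurate. The update rule keeps $\eps\le\delta\le C\sqrt\eps+2C\delta_*$, so $\delta$ stays small. Lemmas~\ref{lem:fit} and~\ref{lem:cont} place $\Sigma_{\wh\theta}$ between $(1\pm O(\delta))\Sigma_*$. By Lemma~\ref{lem:appell} and~\eqref{eq:equiv}, the least eigenvalue of $\Sigma_*$ is at least a constant times $1/d$. Estimating the entries of $\Sigma_{\wh\theta}$ within $\eps/d^2$ therefore gives a $(2,O(\delta))$-approximation. Lemma~\ref{lem:round} then returns a vector with accuracy
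\[
O(\sqrt{\eps\delta}+\delta_*)\le\delta/2+O(\delta_*).
\]
The implied constants do not depend on $C$, so the invariant is preserved when $C$ is large.

After the last round, $\delta\le C\eps^{3/2}+2C\delta_*$. Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:final}
\|\wh\theta-\theta^*\|_*=O(\delta_*)\qquad\text{and}\qquad D(\rho_{\theta^*}\|\rho_{\wh\theta})=O(\delta_*^2).
\end{equation}
Pinsker's inequality and the triangle inequality give the bound on $\dtr(\rho_{\wh\theta},\rho)$. Every step takes time $\poly(N)$.
\end{proof}

\subsection{Analysis of the Two Steps}\label{ssec:steps}

\begin{proof}[Proof of Lemma~\ref{lem:raise}]
Fix $v\in\R^{\cP_\ell}$. For $Q\in\cP_\ell$, let $v^Q\in\R^{\cP_{\ell-1}}$ list the non-identity coefficients of $\partial_QH_v$. The inner sums in~\eqref{eq:raise} and in~\eqref{eq:cn} differ by $(v^Q)^T(\wh\mu-\mu^*)$. By the triangle inequality and~\eqref{eq:equiv},
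\[
\Big(\sqrt{v^T\wt\Sigma v}-\cn{v}_*\Big)^2
\le\delta_1^2\sum_Q\|v^Q\|_*^2
\le O(\delta_1^2)\sum_{Q,Q'}\av{\partial_{Q'}\partial_QH_v}_{\theta^*}^2 .
\]
The map $\partial_{Q'}\partial_Q$ equals $\partial_{Q\cup Q'}$ if the supports are disjoint, and is zero otherwise. A string in $\cP_k$ splits as $Q\cup Q'$ in at most $2^k$ ways. So the right side is $O(\delta_1^2)\cn{v}_*^2$, which is at most $\cn{v}_*^2/4$ for small $\delta_1$. Hence $v^T\wt\Sigma v\asymp\cn{v}_*^2\asymp\|v\|_*^2$.
\end{proof}

For the second lemma we need a statement about uncorrupted samples, proved in Appendix~\ref{app:omitted}. Write $g_v=f_v-\E_{\theta^*}f_v$.

\begin{lemma}\label{lem:sample}
Let $x^1,\dots,x^N$ be independent samples from $p_{\theta^*}$, where $N$ is at least a large constant times $d\log(d/\zeta)/\eps^2$. With probability at least $1-\zeta/4$, for all $v$ with $\|v\|_*=1$ and all $U\subseteq[N]$ with $|U|\le C_0\eps N$,
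\[
\Big|\frac1N\sum_jg_v(x^j)\Big|\le\eps,\qquad
\Big|\frac1N\sum_jg_v(x^j)^2-1\Big|\le\eps,\qquad
\frac1N\sum_{j\in U}g_v(x^j)^2=O(\delta_*^2/\eps).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The outcome distribution of $\rho$ is within total variation distance $\eps$ of $p_{\theta^*}$. We can thus couple the observed outcomes with independent samples $x^1,\dots,x^N$ from $p_{\theta^*}$ so that, with probability at least $1-e^{-\eps N/3}\ge1-\zeta/4$, they differ in at most $2\eps N$ places. Assume this event and that of Lemma~\ref{lem:sample}.

For $\|v\|_*=1$ and $|U|\le C_0\eps N$, Cauchy--Schwarz gives $\frac1N\sum_{j\in U}|g_v(x^j)|=O(\delta_*)$. So for any $v$, over any set of at least $(1-C_0\eps)N$ indices, the average of $g_v$ is $O(\delta_*)\|v\|_*$ in absolute value, and the average of $g_v^2$ is $(1\pm O(\delta_*^2/\eps))\|v\|_*^2$.

Restrict $T$ and $\mu^*$ to $\cP_\ell$. For a unit vector $w$, the vector $v=\wt\Sigma^{-1/2}w$ satisfies $\|v\|_*^2\le L$ and $|\|v\|_*^2-1|\le\tau$. The points $\wt\Sigma^{-1/2}T(x^j)$ are therefore $(C_0\eps,\delta)$-stable with respect to $\wt\Sigma^{-1/2}\mu^*$, with $\delta=O(\sqrt{\eps\tau}+\delta_*)$. Apply Fact~\ref{fact:filter} to the same transform of the observed outcomes, and return $\wh\mu=\wt\Sigma^{1/2}\wh m$. For every $v\in\R^{\cP_\ell}$,
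\[
|v^T(\wh\mu-\mu^*)|\le O(\delta)\|\wt\Sigma^{1/2}v\|_2\le O(\delta)\sqrt L\,\|v\|_* .\qedhere
\]
\end{proof}

\section{Anti-concentration of Local Observables}\label{sec:ac}

This section proves Theorem~\ref{thm:ac}. Fix $\theta\in\Omega$ and write $H=H_\theta$. Let $h_i$ be the sum of the terms of $H$ with support $\{i\}$, and let $W_i$ be the sum of the other terms that act on qubit $i$. Note that $\|h_i\|\le\alpha$.

\subsection{Imaginary-Time Evolution}

For $X=\sum_Pc_PP$, summed over all Pauli strings, and for $z\ge1$, let $\|X\|_{(z)}=\sum_P|c_P|z^{|P|}$. This norm is submultiplicative, nondecreasing in $z$, and at least $\|X\|$. The next lemma is a variant of standard bounds on nested commutators; compare~\cite{AKL16}. Its case $W=W_i$ is used only in Appendix~\ref{app:compute}.

\begin{lemma}\label{lem:flow}
Let $\cL X=\pm[H,X]-WX$, where $W=0$ or $W=W_i$. For $\Delta\ge0$ and $1\le z\le2\Lambda^2$,
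\begin{equation}\label{eq:step}
\|(1+\Delta\cL)X\|_{(z)}\le e^\Delta\|X\|_{(z\Lambda^\Delta)} .
\end{equation}
For $1\le z\le2\Lambda$, integers $0\le t\le1/\Delta$ and $0\le s\le1$, both $\|(1+\Delta\cL)^tX\|_{(z)}$ and $\|e^{s\cL}X\|_{(z)}$ are at most $e\|X\|_{(z\Lambda)}$.
\end{lemma}

\begin{proof}
Only terms of $H$ that overlap $P$ contribute to $[H,P]$. The one-qubit terms among them have total absolute coefficient at most $\alpha|P|$ and do not increase the weight. The others have total absolute coefficient at most $\beta|P|$ and increase the weight by at most $k-1$. By~\eqref{eq:beta},
\[
\|\cL P\|_{(z)}\le z^{|P|}\big((2\alpha+2\beta z^{k-1})|P|+\beta z^k\big)\le z^{|P|}\big((2\alpha+1)|P|+1\big).
\]
Now~\eqref{eq:step} follows from $1+y\le e^y$. Iterating gives the bound on powers. The bound on $e^{s\cL}$ is the limit of the case $\Delta=s/t$ as $t\to\infty$.
\end{proof}

\subsection{A Reverse Poincar\'e Inequality}

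We use the Kubo--Martin--Schwinger inner product and norm,
\[
\av{X,Y}_{\mathrm K}=\tr\big(\rho_\theta^{1/2}X^\dagger\rho_\theta^{1/2}Y\big),\qquad \kn{X}=\|\rho_\theta^{1/4}X\rho_\theta^{1/4}\|_F .
\]
Adjoints and norms of linear maps on operators refer to this inner product. The maps $\partial_u$ commute: this is clear for letters on different qubits, and the product of two maps on the same qubit is zero. They also nearly commute with their adjoints, in the following sense.

\begin{lemma}\label{lem:comm}
There is a constant $K$ such that $\sum_w\|[\partial_w,\partial_u^*]\|\le K$ for every letter $u$.
\end{lemma}

\begin{proof}
Let $S_{B,C}$ denote the map $X\mapsto BXC$, and write $B(s)=e^{sH}Be^{-sH}$. We have
\[
\rho_\theta^{1/4}BXC\rho_\theta^{1/4}=B(\tfrac14)\,\big(\rho_\theta^{1/4}X\rho_\theta^{1/4}\big)\,C(-\tfrac14).
\]
So Lemma~\ref{lem:flow}, with $z=1$ and $W=0$, gives
\begin{equation}\label{eq:S}
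\|S_{B,C}\|\le e^2\|B\|_{(\Lambda)}\|C\|_{(\Lambda)} .
\end{equation}
By cyclicity of the trace, $S_{B,C}^*=S_{B',C'}$ with $B'=e^{-H/2}B^\dagger e^{H/2}$ and $C'=e^{H/2}C^\dagger e^{-H/2}$.

For $u=(i,a)$, we have $\partial_uX=\frac14\sum_QQ\sigma_uXQ$, where $Q$ ranges over the identity and the three Pauli matrices on qubit $i$. Thus $\partial_u$ is an average of four maps $S_{B,C}$ in which $B$ and $C$ are, up to phases, Pauli strings supported within $\{i\}$. Its adjoint is an average of four maps $S_{B',C'}$, and Lemma~\ref{lem:flow} gives $\|B'\|_{(2\Lambda)},\|C'\|_{(2\Lambda)}\le2e\Lambda^2$.

It therefore suffices to bound $\sum_j\|[S_{B_j,C_j},S_{B',C'}]\|$ by a constant, where $B_j$ and $C_j$ are arbitrary Pauli strings supported within $\{j\}$. We use the identity
\[
[S_{B_j,C_j},S_{B',C'}]=S_{[B_j,B'],\,C'C_j}+S_{B'B_j,\,[C',C_j]} .
\]
The norms $\|C'C_j\|_{(\Lambda)}$ and $\|B'B_j\|_{(\Lambda)}$ are $O(1)$. A commutator $[B_j,P]$ vanishes unless $j\in\supp P$, and has weight at most $|P|$. Writing $B'=\sum_Pb_PP$, we get
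\[
\sum_j\|[B_j,B']\|_{(\Lambda)}\le2\sum_P|P|\,|b_P|\Lambda^{|P|}\le2\|B'\|_{(2\Lambda)}=O(1).
\]
The same bound holds for $[C',C_j]$, and~\eqref{eq:S} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reverse}
If $X$ is a linear combination of Pauli strings of weight at most $\ell$, then
\[
\sum_u\kn{\partial_uX}^2\le K\ell\,\kn{X}^2 .
\]
\end{lemma}

\begin{proof}
We induct on $\ell$. For $\ell=0$, every $\partial_uX$ vanishes. For $\ell\ge1$, put $G_u=\partial_uX$ and $a^2=\sum_u\kn{G_u}^2$. Since $\partial_uG_w=\partial_wG_u$,
\[
\Big\|\sum_u\partial_u^*G_u\Big\|_{\mathrm K}^2
=\sum_{u,w}\av{G_w,\partial_w\partial_u^*G_u}_{\mathrm K}
=\sum_{u,w}\kn{\partial_wG_u}^2+\sum_{u,w}\av{G_w,[\partial_w,\partial_u^*]G_u}_{\mathrm K}.
\]
Each $G_u$ has weight at most $\ell-1$, so the first sum on the right is at most $K(\ell-1)a^2$. The matrix with entries $\|[\partial_w,\partial_u^*]\|$ is symmetric, because $[\partial_w,\partial_u^*]^*=[\partial_u,\partial_w^*]$. By Lemma~\ref{lem:comm} its operator norm is at most $K$, so the second sum is at most $Ka^2$. Therefore
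\[
a^2=\Big\langle X,\sum_u\partial_u^*G_u\Big\rangle_{\mathrm K}\le\kn{X}\sqrt{K\ell}\;a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
Let $V=H_v-\av{H_v}_\theta I$. Every operator $Y$ satisfies $|\av{Y}_\theta|=|\av{I,Y}_{\mathrm K}|\le\kn{Y}$. Also, $\partial_Q$ is the product of the maps $\partial_u$ with $u\in Q$, and $\partial_QH_v=\partial_QV$ for $Q\ne I$. Repeated use of Lemma~\ref{lem:reverse} gives
\[
\cn{v}_\theta^2\le\sum_{j=1}^k\ \sum_{u_1,\dots,u_j}\kn{\partial_{u_1}\cdots\partial_{u_j}V}^2\le\sum_{j=1}^k(Kk)^j\,\kn{V}^2 .
\]
Finally, $\kn{V}^2\le v^T\nabla^2A(\theta)v$ by Fact~\ref{fact:exp}.
\end{proof}

\section{Concentration of the Measurement Outcomes}\label{sec:conc}

This section proves Theorem~\ref{thm:conc}. On lattices, measuring a high-temperature state site by site is known to give a classical Gibbs measure~\cite{DMNS15}. We need a quantitative version with no geometry, which we derive from the recursion for polymer partition functions~\cite{GK71}.

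\begin{lemma}\label{lem:dob}
For $\theta\in\Omega$, all single-site conditional probabilities of $p_\theta$ are at least $e^{-2\alpha}/18$, and the influence matrix of $p_\theta$ has operator norm at most $1/2$.
\end{lemma}

\begin{proof}
We have $p_\theta(x)\propto\langle x|e^H|x\rangle$. The proof has three steps.

\emph{Step 1: a polymer representation.} Let $F$ be a set of strings in $\cP_k\setminus\cP_1$, and let $S(F)$ be the union of their supports. Define a Hermitian operator on these qubits by
\[
E_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\exp\Big(\sum_{i\in S(F)}h_i+\sum_{P\in F'}\theta_PP\Big).
\]
M\"obius inversion gives $e^H=\sum_FE_F\otimes\bigotimes_{i\notin S(F)}e^{h_i}$. Call two strings adjacent if their supports meet. Then $E_F$ is the tensor product of the operators attached to the connected components of $F$. In the power series of $E_F$, exactly those words survive in which every $P\in F$ occurs. Bounding each word by the product of the norms of its factors gives
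\[
\|E_F\|\le e^{\alpha|S(F)|}\prod_{P\in F}(e^{|\theta_P|}-1)\le e^{\alpha|S(F)|}\prod_{P\in F}2|\theta_P| .
\]
Let $\pi_i(x_i)=\langle x_i|e^{h_i}|x_i\rangle\in[e^{-\alpha},e^\alpha]$. For nonempty $S\subseteq[n]$, put
\[
z_S(x)=\sum_{F\text{ connected},\ S(F)=S}\frac{\langle x_S|E_F|x_S\rangle}{\prod_{i\in S}\pi_i(x_i)},\qquad \bar z_S=\max_x|z_S(x)| .
\]
For $U\subseteq[n]$, let $Z_U(x)$ be the sum of $\prod_Sz_S(x)$ over all families of pairwise disjoint nonempty subsets of $U$. It depends only on $x_U$, and $\langle x|e^H|x\rangle=Z_{[n]}(x)\prod_i\pi_i(x_i)$.

\emph{Step 2: the weights are small.} We claim that, for every $i$,
\begin{equation}\label{eq:polymer}
\sum_{S\ni i}4^{|S|}\bar z_S\le\frac18 .
\end{equation}
Put $y_P=2(4e^{2\alpha})^k|\theta_P|$ for $P\in\cP_k\setminus\cP_1$. By~\eqref{eq:beta}, the $y_P$ of the strings acting on any one qubit sum to at most $b=1/(8ek)$. Since $|S(F)|\le k|F|$, the left side of~\eqref{eq:polymer} is at most the sum of $\prod_{P\in F}y_P$ over connected $F$ with $i\in S(F)$.

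Each such $F$ has a spanning tree rooted at a string that acts on $i$. Let $t_m$ be the maximum, over roots, of the total weight of the trees of depth at most $m$, where the root's own weight is omitted. Then $t_0=1$. Choosing the children of the root and then their subtrees gives $t_{m+1}\le\exp(kb\,t_m)$. So $t_m\le e$ for all $m$, and the sum is at most $eb\le1/8$.

\emph{Step 3: influences.} For $i\in U$, let $r_{U,i}=Z_U/Z_{U\setminus\{i\}}$. Splitting the families according to the set that covers $i$ gives
\begin{equation}\label{eq:ratio}
r_{U,i}=1+\sum_{S:\ i\in S\subseteq U}z_S\,\frac{Z_{U\setminus S}}{Z_{U\setminus\{i\}}} .
\end{equation}
The last fraction is a product of factors $1/r_{U',l}$ with $U'\subsetneq U$, one for each $l\in S\setminus\{i\}$. By~\eqref{eq:polymer} and induction on $|U|$, all $Z_U$ are positive and all $r_{U,i}$ lie in $[1/2,3/2]$.

Let $\Gamma_{ij}$ be the largest change in any $r_{U,i}(x)$ caused by changing $x_j$. Each factor $1/r_{U',l}$ is at most $2$ and changes by at most $4\Gamma_{lj}$. The weight $z_S$ changes by at most $2\bar z_S$, and only if $j\in S$. Hence~\eqref{eq:ratio} yields
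\[
\Gamma_{ij}\le\sum_{S\ni i}2^{|S|}\bar z_S\Big(\mathbf 1[j\in S]+\sum_{l\in S}\Gamma_{lj}\Big).
\]
In matrix form, $\Gamma\le B+B\Gamma$ entrywise, where $B_{il}=\sum_{S\ni i,l}2^{|S|}\bar z_S$. The matrix $B$ is symmetric and nonnegative, and its row sums are at most $1/8$ by~\eqref{eq:polymer}. Iterating gives $\Gamma\le\sum_{m\ge1}B^m$ entrywise, so $\|\Gamma\|\le1/7$.

Given $x_{-i}$, the law of $x_i$ is proportional to $\pi_i(x_i)\,r_{[n],i}(x)$ on six points. This gives the lower bound $e^{-2\alpha}/18$. Since $r_{[n],i}\ge1/2$, changing $x_j$ moves this law by at most $2\Gamma_{ij}$ in total variation. The influence matrix thus has norm at most $2/7$.
\end{proof}

The remaining argument is the iteration over derivatives used for higher-order concentration in~\cite{GSS19}.

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
All norms and expectations refer to $p_\theta$, to which Fact~\ref{fact:moment} applies by Lemma~\ref{lem:dob}. For $j\ge1$, let
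\[
G_j(x)=\Big(\sum_{u_1,\dots,u_j}\big(\partial_{u_1}\cdots\partial_{u_j}f_v(x)\big)^2\Big)^{1/2},
\]
so that $G_{k+1}=0$. A polynomial $g$ that is affine in $x_i$ satisfies $(\osc_ig)^2\le36\sum_a(\partial_{(i,a)}g)^2$. Together with the triangle inequality, this gives
\[
\sum_i(\osc_if_v)^2\le36G_1^2\qquad\text{and}\qquad\sum_i(\osc_iG_j)^2\le36G_{j+1}^2 .
\]
Apply Fact~\ref{fact:moment} with $q=2$ to each derivative of order $j$, and sum. We obtain
\[
\E G_j^2\le j!\,\cn{v}_\theta^2+O(1)\,\E G_{j+1}^2,
\]
so $\E G_j^2=O(\cn{v}_\theta^2)$ for every $j$. Applying Fact~\ref{fact:moment} to $G_j$ itself now gives
\[
\|G_j\|_{L^q}\le O(\cn{v}_\theta)+O(\sqrt q)\|G_{j+1}\|_{L^q}.
\]
Hence $\|G_1\|_{L^q}=O(q^{(k-1)/2})\cn{v}_\theta$. One more application, to $f_v$, proves the theorem.
\end{proof}

\section{A Statistical Query Lower Bound}\label{sec:lb}

We hide a moment-matching distribution on a few unknown coordinates. Diakonikolas, Kane and Sun~\cite{DKS22} used this approach to prove a classical bound for $k=2$. The passage to quantum queries through diagonal states is as in~\cite{ADKL25}. In this section, constants depend on $k,t,\beta$, and densities and expectations refer to the uniform measure on the hypercube.

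\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $s=\lfloor\log_2(1/\eps)\rfloor$. By inverting a Vandermonde matrix, choose $a_0,\dots,a_t$ with $\sum_la_l(l/t)^j=\mathbf 1[j=k]$ for $0\le j\le t$. Put $\gamma=\eps/(2\sum_l|a_l|)\le\eps/2$. For $y\in\{\pm1\}^s$, define
\[
g(y)=\sum_{|S|=k}\prod_{i\in S}y_i,\qquad
h(y)=\gamma\sum_{l=0}^ta_l\prod_{i=1}^s\Big(1+\frac lt\,y_i\Big),\qquad
p=1+\gamma g-h .
\]
Each product in $h$ is a density bounded by $2^s$, so $\E|h|\le\eps/2$ and $|h|\le1/2$. For small $\eps$ we also have $|\gamma g|\le\eps s^k\le1/2$. The Fourier coefficients of $h$ and $\gamma g$ agree up to degree $t$. Thus $p$ is a density with values in $[0,2]$, and $\wh p(S)=0$ for $1\le|S|\le t$.

For $J\subseteq[n]$ of size $s$, let $\sigma_J$ be the diagonal state with density $p(y_J)$. Let $\sigma_0=I/2^n$, which is the Gibbs state of $\theta=0$. We have
\[
e^{\gamma g}/\E e^{\gamma g}=1+\gamma g+O(\eps^2s^{2k}),
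\]
and the diagonal Hamiltonian $\gamma g(y_J)$ has interaction strength at most $\gamma s^{k-1}\le\beta$ at each qubit. So $\sigma_J$ has $\opt\le\eps/4+O(\eps^2s^{2k})\le\eps$. On the other hand, hypercontractivity gives $\E|g|\ge3^{-k}\binom sk^{1/2}$. For small enough $c$ and $\eps_1$,
\begin{equation}\label{eq:far}
\dtr(\sigma_J,\sigma_0)\ge\frac\gamma2\,\E|g|-\frac\eps4>2c\,\eps\log^{k/2}(1/\eps).
\end{equation}

For a query $O$, let $\varphi(y)=\langle y|O|y\rangle\in[-1,1]$. By Cauchy--Schwarz and $\E(p-1)^2\le1$,
\[
\big(\tr O(\sigma_J-\sigma_0)\big)^2\le\sum_{S\subseteq J,\ |S|>t}\wh\varphi(S)^2 .
\]
For uniformly random $J$, the right side has expectation at most $(s/n)^{t+1}$, by Parseval's identity.

Run the algorithm on $\sigma_0$ with exact answers. Run it with the same randomness on $\sigma_J$, answering $\tr(O\sigma_0)$ whenever that answer is within tolerance. By Markov's inequality and a union bound, the runs differ with probability at most $q\tau^{-2}(s/n)^{t+1}$. If this is less than $1/3$, then with positive probability both runs succeed and give the same output. That contradicts~\eqref{eq:far}.
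\end{proof}

\appendix

\section{Computing Gibbs Expectations}\label{app:compute}

We solve a contractive linear equation for the Pauli expectations by a random walk. Equations of this kind are used to prove uniqueness of equilibrium states at high temperature; see~\cite{FU15}. Sampling Pauli terms from the operator that decouples a qubit appears in~\cite{BLMT24b} for bounded degree.

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
We use the notation of Section~\ref{sec:ac}.

\emph{The equation.} Let $P\ne I$. Pick a letter $u=(i,a)\in P$ and put $P'=P\setminus\{u\}$. The number $b=\tr(\sigma_ue^{h_i})/\tr e^{h_i}$ satisfies $|b|\le\tanh\alpha$. In $H-W_i$, qubit $i$ does not interact with the others, so $\tr[(P-bP')e^{H-W_i}]=0$. With $R=e^{H-W_i}e^{-H}-I$, this reads
\begin{equation}\label{eq:kms}
\av{P}_\theta=\av{bP'-(P-bP')R}_\theta .
\end{equation}

\emph{Approximating $R$.} Let $\cL X=[H,X]-W_iX$. Then $R=e^{\cL}I-I$ and $\cL I=-W_i$. For an integer $r$ and $\Delta=1/r$, put
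\[
\wt R=(1+\Delta\cL)^rI-I=-\frac1r\sum_{t=0}^{r-1}(1+\Delta\cL)^tW_i .
\]
Telescoping gives
\[
R-\wt R=\sum_{t=0}^{r-1}\int_0^\Delta(\Delta-s)\,(1+\Delta\cL)^t\,e^{((r-1-t)\Delta+s)\cL}\,\cL^2I\,ds .
\]
By Lemma~\ref{lem:flow}, $\|R-\wt R\|_{(1)}\le r\Delta^2e^2\|\cL W_i\|_{(\Lambda^2)}=O(1/r)$.

\emph{Sampling $\wt R$.} A \emph{$z$-sample} of $X=\sum_Pc_PP$ picks $P$ with probability $|c_P|z^{|P|}/\|X\|_{(z)}$ and returns $c_PP$ divided by that probability. If $X=0$, it returns $0$. The result is a single term with mean $X$ and with the same $(z)$-norm as $X$.

Choose $t\in\{0,\dots,r-1\}$ uniformly and take a $\Lambda^{t\Delta}$-sample of $-W_i$. Then, for $j=t-1,\dots,0$, apply $1+\Delta\cL$ to the current term and take a $\Lambda^{j\Delta}$-sample of the resulting $O(d)$ terms. The final term has mean $\wt R$. By~\eqref{eq:step}, its coefficient has modulus at most $e\|W_i\|_{(\Lambda)}\le e\beta\Lambda^k$.

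\emph{The walk.} Substitute this term for $R$ in $bP'-(P-bP')R$ and take a $1$-sample. By~\eqref{eq:kms} and~\eqref{eq:beta}, we obtain in time $\poly(d,r)$ a random term $\omega P''$ with
\[
|\omega|\le\kappa\qquad\text{and}\qquad\E\big[\omega\av{P''}_\theta\big]=\av{P}_\theta+O(1/r).
\]
Start from the input string and repeat this step, multiplying the coefficients, until the string is $I$ or $m$ steps have been taken. Output the real part of the accumulated coefficient if the final string is $I$, and output zero otherwise. The output lies in $[-1,1]$. A walk that does not end at $I$ has coefficient of modulus at most $\kappa^m$, so the bias is at most $\kappa^m+O(m/r)$. Take $m=O(\log(2/\xi))$ and $r=O(m/\xi)$, and average $O(\xi^{-2}\log(1/\zeta))$ independent walks.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:sample}}

The vector $Y=\Sigma_*^{-1/2}(T(x)-\mu^*)$ has mean zero and identity covariance. By Lemma~\ref{lem:appell} and~\eqref{eq:equiv}, $\|Y\|_2=O(\sqrt d)$ always. The functions $g_v$ with $\|v\|_*=1$ are exactly the projections of $Y$ on unit vectors. So the first claim follows from the bounded differences inequality applied to the norm of the sample mean, and the second from the matrix Bernstein inequality.

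For the third claim, let $B$ be a large constant times $\log^{k/2}(1/\eps)$, and let $\psi(y)=\min(y^2,B^2)$. Theorem~\ref{thm:conc} with $q=4\log(1/\eps)$ gives $\Pr[|g_v|>B]\le\eps^4$. By Cauchy--Schwarz and the fourth moment bound, $\E\psi(g_v)\ge1-\eps$.

The function $\psi$ is $2B$-Lipschitz, takes values in $[0,B^2]$, and vanishes at zero. By symmetrization, the contraction principle and bounded differences, with probability at least $1-\zeta/12$,
\[
\sup_{\|v\|_*=1}\Big|\frac1N\sum_j\psi(g_v(x^j))-\E\psi(g_v)\Big|
=O\Big(B\sqrt{d/N}+B^2\sqrt{\log(1/\zeta)/N}\Big)=O(\eps B^2).
\]
Since $y^2-\psi(y)\ge0$, the second claim now gives
\[
\frac1N\sum_{j\in U}g_v(x^j)^2\le C_0\eps B^2+\frac1N\sum_{j=1}^N\big(g_v(x^j)^2-\psi(g_v(x^j))\big)=O(\eps B^2).
\]
This is $O(\delta_*^2/\eps)$, as required. \qed

\subsection{Proof of Corollary~\ref{cor:agnostic}}

We use Lepski's method~\cite{Lep91}. If $\opt>\eps_0$, every output satisfies the bound. So assume $\opt\le\eps_0$, and let $\theta^*\in\Omega$ attain $\opt$.

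Put $\eps_j=2^{-j}\eps_0$ and $\gamma_j=\eps_j\log^{k/2}(1/\eps_j)$, which decreases in $j$ when $\eps_0$ is small. Let $m$ be the first index at which $\gamma_m$ is below a small constant times $\eta$. For $0\le j\le m$, run Algorithm~\ref{alg} with parameter $\eps_j$ and failure probability $1/(200(m+1))$. Call the output $\theta_j$. A run that does not return a point of $\Omega$ within its time bound is assigned $\theta_j=0$. Define
\[
J_{ij}=(\theta_i-\theta_j)^T(\mu(\theta_i)-\mu(\theta_j))=D(\rho_{\theta_i}\|\rho_{\theta_j})+D(\rho_{\theta_j}\|\rho_{\theta_i}).
\]
Estimate all $J_{ij}$ within $\gamma_m^2$ by Proposition~\ref{prop:compute}, with total failure probability $1/200$.

Let $j^*\le m$ be the largest index with $\eps_{j^*}\ge\opt$. For $i<j\le j^*$, \eqref{eq:final} gives $\|\theta_i-\theta_j\|_*=O(\gamma_i)$. By Lemma~\ref{lem:cont}, both $\mu(\theta_i)$ and $\mu(\theta_j)$ are $O(\gamma_i)$-accurate. So the estimate of $J_{ij}$ is at most $C'\gamma_i^2$, for a constant $C'$.

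Output $\theta_j$ for the largest $j$ that satisfies this inequality for all $i<j$. Then $j\ge j^*$, and Pinsker's inequality gives $\dtr(\rho_{\theta_j},\rho_{\theta_{j^*}})=O(\gamma_{j^*})$. Hence $\dtr(\rho_{\theta_j},\rho)=O(\gamma_{j^*})$. If $j^*=m$, this is at most $\eta$. Otherwise $\opt\le\eps_{j^*}<2\,\opt$, and it is $O(\opt\log^{k/2}(e/\opt))$. \qed

\end{document}
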